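\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}

\title{Ginibre dynamics at the spectral centre of Gaussian band matrices\\ in three and more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study non-Hermitian band matrices whose entries perform independent complex Brownian motions, with $W$ orbitals at each site of a $d$-dimensional torus of side $L$. The variance profile has on-site weight bounded below and bounded ratios between neighbouring sites, which allows exponential decay but not strictly finite range. For $d\ge3$ we prove that the eigenvalues near the origin converge to the Ginibre point process whenever $W,L\to\infty$, with no relation between the two. In particular, the volume may be sent to infinity first. The joint law of these eigenvalues at finitely many times has the same limit as for the diffusing Ginibre ensemble. The Petermann factor of an eigenvalue at the origin is asymptotically at least as large as for a Ginibre matrix of the full size. The same conclusions hold for $W\gg\ln^2L$ if $d=2$ and for $W\gg L$ if $d=1$. The proof rests on an infrared bound for the local correlator of left and right eigenvectors, uniform in the volume, which we derive from Alexandrov's inequality for permanents.
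\end{abstract}

\maketitle

Sixty years after its discovery \cite{GG}, the Ginibre point process is the standard benchmark for non-Hermitian spectra. Many of the systems to which it is compared are extended in space, for instance disordered lattices with asymmetric hopping \cite{HN}. In such systems the eigenvectors matter in two ways. Their localization decides whether eigenvalues repel. The overlap of left and right eigenvectors \cite{CM}, known in optics as the Petermann factor \cite{PET}, decides how strongly an eigenvalue responds to noise.

Dyson's Brownian motion \cite{DYSON} brings eigenvalues and eigenvectors together. Burda, Grela, Nowak, Tarnowski and Warcho\l{} \cite{BGNTW} let the entries of a Ginibre matrix diffuse and found that the mean of $\det(|z-X|^2+|w|^2)$ obeys a heat equation in $w$. The resulting Burgers flow couples the spectral density to the Petermann factor. They conjectured that this joint evolution is common to non-Hermitian models and extends to multi-point functions. For mean-field matrices much is now known, including the law of the overlaps \cite{BD}, bulk universality \cite{MO}, mesoscopic space-time fluctuations \cite{BCH} and microscopic parametric correlations \cite{FL}.

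Much less is known on a lattice. In one dimension, Han \cite{HAN} proved that Gaussian block tridiagonal matrices with $L$ blocks of size $W$ have Ginibre statistics throughout the bulk when $W\gg L$, and Poisson statistics when $W\ll L$. See also \cite{SS} for characteristic polynomials and \cite{DF} for coupled Ginibre matrices. In dimension $d\ge3$ one expects random matrix statistics with no restriction on the volume. Even for Hermitian models, the theorems on local statistics that we know require the bandwidth, or the inverse disorder strength, to grow as a power of the volume \cite{DYYY,YY}. The infinite-volume theorem of \cite{AC} concerns the spectral type.

In this letter we remove the restriction on the volume, at the centre of the spectrum, for a non-Hermitian version of Wegner's orbital model \cite{WEGNER}. We first show that the local correlator of left and right eigenvectors is almost constant across the lattice. We then show that this statement about a single pair of eigenvectors determines all local eigenvalue correlations, at equal and at different times.

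Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ with $L\ge2$. Attach $W\ge2$ indices to each site, so that there are $N=WL^d$ in total. We write $i\in x$ if the index $i$ belongs to the site $x$, and $\psi_x\in\C^W$ for the block of a vector $\psi\in\C^N$ at $x$. Fix $K>1$ and let the profile $s:\Lambda\to(0,1]$ satisfy
\begin{equation}
\sum_xs(x)=1,\qquad s(0)\ge1/K,\qquad s(x)\le Ks(y)\quad\text{for neighbours }x,y.
\label{profile}
\end{equation}
Examples are $s(x)\propto e^{-|x|}$ and the kernel of $(1-\nabla^2)^{-1}$. The entries of $X_\tau$ are independent complex Brownian motions started at zero, with
\[
\E|(X_\tau)_{ij}|^2=\tau S_{ij},\qquad S_{ij}=S_{xj}=s(x-y)/W\quad(i\in x,\ j\in y).
\]
We put $X=X_1$. A row of $X$ at the site $x$ is said to be of \emph{type} $x$. Its covariance is
\[
\sigma_x(\psi,\xi)=\sum_jS_{xj}\bar\psi_j\xi_j,\qquad\sigma_x(\psi)=\sigma_x(\psi,\psi).
\]
Unless stated otherwise, limits are taken in the regime
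\begin{equation}
L\to\infty,\qquad W/\ell\to\infty,\qquad
\ell=\begin{cases}1,&d\ge3,\\ \ln^2L,&d=2,\\ L,&d=1.\end{cases}
\label{regime}
\end{equation}
Here $d$ and $K$ are fixed, and the profile may vary subject to (\ref{profile}). Constants $C$ depend only on $d$, $K$ and other parameters declared fixed. A \emph{standard} matrix has independent complex Gaussian entries of unit variance, $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and $\Gamma_k$ is a Gamma variable of shape $k$ and scale one.

The singular values of a standard $n\times n$ matrix, multiplied by $\sqrt n$, converge in law to the hard-edge process $0<b_1<b_2<\cdots$ \cite{FORRESTER}. Independently of it and of each other, take an infinite standard matrix $\mathcal G$ and an infinite matrix $\mathcal B_t$ of independent standard complex Brownian motions. Set
\begin{equation}
\mathcal F(\zeta,t)=\lim_{p\to\infty}\det\Big[\delta_{ij}+\frac{(\mathcal B_t-\zeta\mathcal G)_{ij}}{b_i}\Big]_{i,j\le p}.
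\label{limit}
\end{equation}
We shall see that for each $t$ the limit exists in probability, locally uniformly in $\zeta$.

\begin{theorem}\label{main}
Assume (\ref{profile}) and (\ref{regime}), and fix $0\le t_1<\dots<t_m$. The spectra of $\sqrt N\,X_{1+t_a/N}$, $a=1,\dots,m$, converge jointly in law, as point processes on $\C$, to the zero sets of $\mathcal F(\cdot,t_a)$. The diffusing Ginibre ensemble, $S_{ij}=1/N$, has the same limit. In particular, the spectrum of $\sqrt NX$ converges to the determinantal process with kernel $\pi^{-1}\exp(\zeta\bar\zeta'-|\zeta|^2/2-|\zeta'|^2/2)$.
\end{theorem}

For a simple eigenvalue with right eigenvector $\psi$ and left (row) eigenvector $\varphi$, define
\[
\omega_x=\|\varphi_x\|^2\sigma_x(\psi),\qquad\omega=\sum_x\omega_x,\qquad
D=\frac{\omega}{|\varphi\psi|^2},\qquad O=\frac{\|\varphi\|^2\|\psi\|^2}{|\varphi\psi|^2}.
\]
Here $O$ is the Petermann factor. By first-order perturbation theory, $D\,d\tau$ is the quadratic variation of the eigenvalue, and $\omega_x/\omega$ is the share contributed by the site $x$. For the Ginibre ensemble $O=ND$, and at the origin $D$ converges in law to $1/\Gamma_2$ \cite{BD}.

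\begin{theorem}\label{vectors}
Assume (\ref{profile}) and (\ref{regime}), and condition $X$, in the sense of Palm, to have an eigenvalue at $0$. For this eigenvalue $\sum_x|\omega_x/\omega-L^{-d}|\to0$ in probability, $D$ converges in law to $1/\Gamma_2$, and $\PP\big(O\ge(1-\delta)ND\big)\to1$ for every $\delta>0$.
\end{theorem}

Two comments explain the content of these statements. For $d\ge3$, any prescribed accuracy in Theorem~\ref{main} is attained at a \emph{fixed} large $W$ and persists as $L\to\infty$. Two eigenvalues then repel as in the Ginibre ensemble, although each row effectively sees a bounded part of an arbitrarily large system. Also, the variable $w$ of \cite{BGNTW} is visible in (\ref{limit}). For a Ginibre matrix, the $b_i$ are the limits of the rescaled positions of the zeros of $\det(|X|^2+|w|^2)$, continued to imaginary $|w|$.

We turn to the proofs. Let $\mathcal K(dM)=\delta^2(\det M)\,\PP(X\in dM)$. This is the surface measure on $\{\det M=0\}$, multiplied by the Gaussian density and divided by $\|\adj M\|_2^2$. It is carried by matrices of corank one, for which we write $\adj M=\psi\varphi$.

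The $i$th column $\psi\varphi_i$ of the adjugate depends only on the rows other than $i$. Given those rows, $\det X$ is a centred Gaussian of variance $|\varphi_i|^2\sigma_x(\psi)$, where $i\in x$. Hence
\[
\PP_i=\pi|\varphi_i|^2\sigma_x(\psi)\,\mathcal K,\qquad
\PP_x=\frac1W\sum_{i\in x}\PP_i=\frac\pi W\,\omega_x\,\mathcal K
\]
are probability measures. To sample $\PP_i$, one samples all rows but the $i$th, finds their null vector $\psi$, and samples the $i$th row conditioned on $M_i\psi=0$.

Left multiplication by $\bigoplus_yU_y$, with $U_y\in SU(W)$, preserves $\mathcal K$, $\psi$ and every $\omega_y$, and it rotates each $\varphi_y$. This gives a property that we call \emph{isotropy}: under $\PP_x$, the directions $\varphi_y/\|\varphi_y\|$ are independent and uniform, and independent of $\psi$ and of the norms $\|\varphi_y\|$. Our central estimate compares these measures at distant sites.

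\begin{proposition}\label{central}
Assume (\ref{profile}) and $W\ge C\ell$. Then for all $x,y\in\Lambda$,
\begin{equation}
\E_x\Big|\frac{\omega_y}{\omega_x}-1\Big|=\int|d\PP_x-d\PP_y|\le C\sqrt{\ell/W}.
\label{flat}
\end{equation}
\end{proposition}

The proof uses the Kac--Rice formula \cite{AW} in the following form. Let $M'$ be a nondegenerate complex Gaussian $(N-1)\times N$ matrix. Normalize its null vector by $\psi_k=1$, and let $M'_{(k)}$ be $M'$ without its $k$th column. For $F\ge0$,
\begin{equation}
\E F(M',\psi)=\int p_{M'\psi}(0)\,\E\big[F(M',\psi)\,|\det M'_{(k)}|^2\,\big|\,M'\psi=0\big]\,d\psi,
\label{KR}
\end{equation}
where $p_{M'\psi}$ is the density of $M'\psi$. Related formulas underlie \cite{HAN,DF}, and the multilinear structure used next is familiar from random polynomial systems \cite{EK}.

For a row $M_l$ of type $x$ we have $\E[|M_l\xi|^2\,|\,M_l\psi=0]=\sigma_x(\psi)H_x(\xi)$, where, by Lagrange's identity,
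\[
H_x(\xi)=\frac{\sigma_x(\psi)\sigma_x(\xi)-|\sigma_x(\psi,\xi)|^2}{\sigma_x(\psi)^2}=\sum_ea_{xe}|\theta_e(\xi)|^2 .
\]
The \emph{label} $e=(j,j')$ runs over pairs of indices $j<j'$, and
\[
\theta_e(\xi)=\psi_j\xi_{j'}-\psi_{j'}\xi_j,\qquad a_{xe}=S_{xj}S_{xj'}/\sigma_x(\psi)^2>0 .
\]
By (\ref{profile}), $a_{xe}\le K^4a_{ye}$ for neighbours $x,y$, whatever $\psi$ is. Determinants of $N-1$ linear forms will always be taken on the space $\{\xi_k=0\}$.

The mean square of a determinant with independent rows is linear and monotone in the second-moment matrix of each row. Therefore, for independent rows of \emph{any} types $x_1,\dots,x_{N-1}$, formula (\ref{KR}) shows that
\begin{equation}
\pi^{1-N}\prod_la_{x_le_l}\;|\det(\theta_{e_1},\dots,\theta_{e_{N-1}})|^2\,d\psi
\label{labelled}
\end{equation}
is a probability measure on the tuples $(\psi,e_1,\dots,e_{N-1})$. Its first marginal is the law of the null vector.

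Let $\hat\mu_x$ be the measure (\ref{labelled}) for the rows of $X$ with one row $i\in x$ deleted. Let $\mu_x$ be its image when the labels are put in uniformly random order. Write $a_{le}=a_{ue}$ for $l\in u$. For a sequence $\mathbf k$ of $N-1$ labels, let $P_i(\mathbf k)$ be the permanent of the matrix $(a_{lk_n})$ with $l\ne i$. Then
\begin{equation}
\mu_x=\frac{\pi^{1-N}}{(N-1)!}\,P_i(\mathbf k)\,|\det\theta_{\mathbf k}|^2\,d\psi .
\label{mu}
\end{equation}

We first show that $\mu_x$ hardly depends on $x$, by moving the missing row along a random path. Unpredictable paths were introduced in \cite{BPP}, and our construction is essentially that of \cite{HM}. Their use in a second-moment argument follows \cite{PS,AMMSS,GS}.

\begin{lemma}\label{paths}
For any $x\ne y$ there is a random self-avoiding lattice path $\gamma$ from $x$ to $y$ such that the number of sites shared with an independent copy $\gamma'$ satisfies $\E e^{\delta|\gamma\cap\gamma'|}\le1+C\delta\ell$ for $0\le\delta\le1/(C\ell)$. In particular $\E|\gamma\cap\gamma'|\le C\ell$.
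\end{lemma}

\begin{proof}
If $d=1$ or $L$ is bounded, take a shortest path. Otherwise put $d'=\min(d-1,2)$. For $1\le2^j\le L$ let $c_j=c\,2^{-j/4}$ if $d\ge3$ and $c_j=c/\ln L$ if $d=2$. The absolute constant $c>0$ is chosen so that $\sum c_j\le1/4$. With $U_{j,n}$ independent and uniform on $[-1,1]^{d'}$, define
\[
Q(0)=0,\qquad Q(n+1)-Q(n)=\sum_jc_jU_{j,\lfloor n/2^j\rfloor}.
\]
For $k\le L$, the interval $[n,n+k)$ contains a dyadic interval of length $2^j\ge k/4$. Its variable does not influence $Q(0),\dots,Q(n)$, and it enters $Q(n+k)$ with coefficient $2^jc_j$. Given the past, $Q(n+k)$ thus lies within distance $10$ of a prescribed point with probability at most $C(kc_j)^{-d'}$. These bounds sum over $k\le L$ to at most $C\ell$.

Let $I$ count the times $1\le n\le L$ at which two independent copies of $Q$ are within distance $10$. Conditioning successively gives $\E\binom Ip\le(C\ell)^p$. Hence $\E(1+\delta)^I\le(1-C\delta\ell)^{-1}$ when $C\delta\ell<1$.

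We go from $x$ to $y$ in $d$ legs, correcting one coordinate at a time, with an independent $Q$ for each leg. Consider a leg of length $n_0\le L/2$. For $n=0,\dots,n_0$ it visits the point displaced by $n$ along its axis and by the rounding of $Q(\min(n,n_0-n))$ along $d'$ other axes. We join consecutive points by shortest paths and finally erase loops.

Corresponding legs of $\gamma$ and $\gamma'$ share at most $C(1+I)$ sites. Suppose that a site lies on legs with different axes $a<b$. Let $n$ be its distance from $y$ in coordinate $a$, and $n'$ its distance from $x$ in coordinate $b$. Then $n\le n'/4+2$ and $n'\le n/4+2$, so there are at most $C$ such sites. The lemma follows.
\end{proof}

\begin{lemma}\label{chi}
If $W\ge C\ell$, then $\int(d\mu_x/d\mu_y)^2d\mu_y\le1+C\ell/W$ for all $x,y$.
\end{lemma}

\begin{proof}
Let $\gamma=(x_0,\dots,x_n)$ be the path from $x$ to $y$. At each $x_p$ with $p<n$, choose a row $l_p$ uniformly, and put
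\[
Z=\prod_{p<n}\frac{a_{x_{p+1}e_{l_p}}}{a_{x_pe_{l_p}}}.
\]
Multiplying $\hat\mu_y$ by $Z$ changes the type of row $l_p$ from $x_p$ to $x_{p+1}$. The new collection has $W-1$ rows of type $x$ and $W$ rows of every other type. So $Z\hat\mu_y$ becomes $\mu_x$ after the labels are shuffled. The same is true of $\bar Z\hat\mu_y$, where $\bar Z$ is the average of $Z$ over the path and the chosen rows. By conditional Jensen, the integral in the lemma is at most $\int\bar Z^2d\hat\mu_y$.

Take two copies $Z,Z'$. For each row chosen by both, bound its factor in $Z'$ by $K^4$. The remaining factors change the types of distinct rows, so they turn $\hat\mu_y$ into another probability measure (\ref{labelled}). At a common site the two chosen rows coincide with probability $1/W$. Hence $\int\bar Z^2d\hat\mu_y\le\E(1+K^4/W)^{|\gamma\cap\gamma'|}$, and Lemma~\ref{paths} applies.
\end{proof}

Lemma~\ref{chi} says nothing yet about left eigenvectors. To reach them we need an infrared bound. Fix $x\neq y$ and rows $i\in x$, $j\in y$. Let $P_{ij}(\mathbf m)$ be the permanent for a sequence $\mathbf m$ of $N-2$ labels and the rows other than $i,j$. The holomorphic differential of $\ln(\sigma_x/\sigma_y)$ is
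\[
\beta_{xy}(\xi)=\frac{\sigma_x(\psi,\xi)}{\sigma_x(\psi)}-\frac{\sigma_y(\psi,\xi)}{\sigma_y(\psi)} .
\]
Define
\begin{equation}
\mathcal R=\frac{\pi^{1-N}}{(N-2)!}\int\sum_{\mathbf m}P_{ij}(\mathbf m)\,|\det(\theta_{\mathbf m},\beta_{xy})|^2\,d\psi .
\label{R}
\end{equation}
This quantity plays the role of an effective resistance between $x$ and $y$. As in Thomson's principle, we bound it by the energy of a unit flow.

\begin{lemma}\label{infrared}
If $W\ge C\ell$, then $\mathcal R\le C\ell/W$.
\end{lemma}

\begin{proof}
We work at fixed $\psi$ until the last step. For neighbours $u,u'$ we have $|\beta_{uu'}(\xi)|^2\le K^2H_u(\xi)$. Indeed, neither side changes when a multiple of $\psi$ is added to $\xi$, so we may assume $\sigma_u(\psi,\xi)=0$. The left side is then at most $\sigma_{u'}(\xi)/\sigma_{u'}(\psi)\le K^2H_u(\xi)$.

Write $\beta_{xy}$ as the sum of $\beta_{uu'}$ over the steps of $\gamma$ and average over $\gamma$. Divide the contribution of the steps leaving $u$ equally among the $W$ rows at $u$. This gives $\beta_{xy}=\sum_l\beta^l$, a sum over all $N$ rows, with
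\[
|\beta^l|^2\le\epsilon_l^2H_u,\qquad\epsilon_l=\frac KW\,\PP(u\in\gamma)\quad(l\in u),\qquad
\sum_l\epsilon_l^2=\frac{K^2}W\,\E|\gamma\cap\gamma'|\le\frac{C\ell}W .
\]
By duality, $\beta^l=\sum_ea_{le}c_{le}\theta_e$ with $\sum_ea_{le}|c_{le}|^2\le\epsilon_l^2$. Thus $\beta_{xy}=\sum_eg_e\theta_e$, where $g_e=\sum_la_{le}c_{le}$.

Introduce an auxiliary label $o$, with $a_{io}=a_{jo}=1$ and $a_{lo}=0$ for other $l$. It is not included in sums over labels. Let $P$ denote the permanent for $N$ labels and all $N$ rows. Then
\[
P(\mathbf k,e)=\sum_la_{le}P_l(\mathbf k),\qquad P(\mathbf k,o)=P_i(\mathbf k)+P_j(\mathbf k),\qquad P(\mathbf m,o,o)=2P_{ij}(\mathbf m).
\]

Fix $\mathbf m$ and put $A_{ee'}=P(\mathbf m,e,e')$. Alexandrov's inequality \cite{VLW} concerns a permanent with $N-2$ fixed nonnegative columns, viewed as a bilinear form $A$ in the other two. It states that $A(u,v)^2\ge A(u,u)A(v,v)$ for nonnegative $u$ and real $v$. With $u$ the column of $o$, this says that
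\[
J_{ee'}=1-\frac{A_{oo}A_{ee'}}{A_{eo}A_{e'o}}
\]
is positive semidefinite. Its diagonal entries are less than one, so all $|J_{ee'}|<1$. By the Schur product theorem, the matrix with entries $(1-J_{ee'})^{-1}-1=\sum_{p\ge1}J_{ee'}^p$ is positive semidefinite too (compare \cite{BAPAT}). Hence, for all complex $z_e$,
\begin{equation}
\sum_{e,e'}\frac{A_{eo}A_{e'o}}{A_{ee'}}\,\bar z_ez_{e'}\ge A_{oo}\Big|\sum_ez_e\Big|^2 .
\label{pick}
\end{equation}

For a sequence $\mathbf e$ of $N$ labels, let $\mathbf e^n$ be the sequence without its $n$th entry. We expand the square in
\[
0\le\sum_{\mathbf e}\frac1{P(\mathbf e)}\Big|\sum_{n=1}^N(-1)^n\,\bar g_{e_n}P(\mathbf e^n,o)\det\theta_{\mathbf e^n}\Big|^2 .
\]
The inner sum is antisymmetric in the labels. So the $N$ diagonal terms contribute equally, and so do the $N(N-1)$ off-diagonal terms. Each off-diagonal term equals minus the sum over $\mathbf m$ of the left side of (\ref{pick}), with $z_e=g_e\det(\theta_{\mathbf m},\theta_e)$. Since $\sum_ez_e=\det(\theta_{\mathbf m},\beta_{xy})$, we obtain
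\[
2(N-1)\sum_{\mathbf m}P_{ij}(\mathbf m)|\det(\theta_{\mathbf m},\beta_{xy})|^2
\le\sum_{\mathbf k}|\det\theta_{\mathbf k}|^2\big(P_i(\mathbf k)+P_j(\mathbf k)\big)^2\sum_e\frac{|g_e|^2}{P(\mathbf k,e)} .
\]
By Cauchy--Schwarz, $|g_e|^2\le P(\mathbf k,e)\sum_la_{le}|c_{le}|^2/P_l(\mathbf k)$. The last sum over $e$ is therefore at most $\sum_l\epsilon_l^2/P_l(\mathbf k)$. Integrating over $\psi$ and using (\ref{mu}),
\[
2\mathcal R\le\sum_u\sum_{l\in u}\epsilon_l^2\int\Big(\frac{d\mu_x}{d\mu_u}+\frac{d\mu_y}{d\mu_u}\Big)^2d\mu_u .
\]
Lemma~\ref{chi} bounds each integral by a constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{central}]
Let $i\in x$, $j\in y$ and $x\ne y$. The other $N-2$ rows have their original law under both $\PP_i$ and $\PP_j$, and we condition on them. In the chart $\psi_k=1$ their kernel is a line $\psi(q)=\psi(0)+q\xi$, where $\xi$ is their vector of cofactors. On this line $H_x(\xi)=\partial_q\partial_{\bar q}\ln\sigma_x$, and it is a constant multiple of $\sigma_x^{-2}$.

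Apply (\ref{KR}) to row $j$ restricted to the line. Under $\PP_i$, the position $q$ of the null vector has density $H_y(\xi)/\pi$. Given $q$, we have $|M_j\xi|^2=\sigma_yH_y\Gamma_2$ and $|M_i\xi|^2=\sigma_xH_x\Gamma_1$ in law. Since $\varphi_iM_i\xi+\varphi_jM_j\xi=0$,
\[
\ln\frac{d\PP_i}{d\PP_j}=\ln\frac{H_y}{H_x}+\ln\frac{\Gamma_2}{\Gamma_1},\qquad\E\ln\frac{\Gamma_2}{\Gamma_1}=1 .
\]
Put $f=\ln(\sigma_x/\sigma_y)$, a smooth function on the Riemann sphere. Then $\ln(H_y/H_x)=2f+\text{const}$ and $H_y-H_x=-\partial_q\partial_{\bar q}f$. Add the relative entropies in the two directions and integrate by parts:
\[
\E_i\ln\frac{d\PP_i}{d\PP_j}+\E_j\ln\frac{d\PP_j}{d\PP_i}
=2+\frac2\pi\,\E\int|\partial_qf|^2d^2q=2+2\,\E_i\frac{|\beta_{xy}(\xi)|^2}{H_y(\xi)}=2+2\mathcal R .
\]
For the last equality use (\ref{KR}), in which the determinant is $\pm M_j\xi$. Averaging over row $j$ cancels $H_y(\xi)$, and averaging over the other rows gives (\ref{R}).

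On the other hand, $d\PP_i/d\PP_j=(\omega_x/\omega_y)(p_i/p_j)$, where $p_i=|\varphi_i|^2/\|\varphi_x\|^2$ and $p_j=|\varphi_j|^2/\|\varphi_y\|^2$. Also $\PP_i=Wp_i\PP_x$. By isotropy, under $\PP_i$ the ratio $\omega_x/\omega_y$ has its $\PP_x$-law, $p_i$ is Beta$(2,W-1)$ and $p_j$ is Beta$(1,W-1)$. Thus $\E_i\ln(p_i/p_j)=1-1/W$, and we arrive at the exact identity
\begin{equation}
\E_x\ln\frac{d\PP_x}{d\PP_y}+\E_y\ln\frac{d\PP_y}{d\PP_x}=2\mathcal R+\frac2W .
\label{entropy}
\end{equation}
Lemma~\ref{infrared} and Pinsker's inequality give (\ref{flat}).
\end{proof}

We next deduce Theorem~\ref{vectors}. For this we need to know that the right eigenvector varies slowly within the range of the profile. Put $r_y=\|\psi_y\|^2/(W\sigma_y(\psi))$, so that $r_y\le K$.

\begin{lemma}\label{local}
$\sup_{x,y}\E_x|r_y-1|\to0$, uniformly over the profiles (\ref{profile}).
\end{lemma}

\begin{proof}
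Put $\phi_y=\ln\|\psi_y\|^2$ and $\kappa(r)=r-1-\ln r$, and define
\[
\mathcal V_y=\sum_us(y-u)\,\kappa\Big(\frac{e^{\phi_u}}{W\sigma_y}\Big)\ge0,\qquad\mathcal V=\sum_y\mathcal V_y=-\sum_y\ln r_y .
\]
We have $\mathcal V_y\ge\kappa(r_y)/K$. Since $\kappa(r)\ge|\ln r|-1$, we also have $\mathcal V_y\ge K^{-2}(|\phi_y-\phi_u|-2)$ for each neighbour $u$ of $y$.

Consider the event that the $k$th coordinate of $\psi$ is the largest, and normalize $\psi_k=1$. Then $\sigma_x\le1$, and $0\le\phi_u\le\ln W$ at the site $u$ containing $k$. Conditioning reduces covariances, so the conditional expectation of $|\det M'_{(k)}|^2$ in (\ref{KR}) is at most the permanent of the corresponding minor of $S$. Grouping permutations according to the site to which each row is sent bounds this permanent by $(W!/W^W)^{L^d}$.

On our event the density of $\psi$ is thus at most $\pi^{1-N}(W!/W^W)^{L^d}\prod_y\sigma_y^{-W}$. Passing to polar coordinates in each block, the density of $\phi$ is at most $W^{L^d+1}e^{-W\mathcal V}$. Integration along a spanning tree rooted at $u$ gives $\int e^{-\mathcal V}d\phi\le C^{L^d}\ln W$ over $\{0\le\phi_u\le\ln W\}$. Summing over $k$, we find $\E_xe^{(W-1)\mathcal V}\le(CW)^{3L^d}$.

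Jensen's inequality now yields $L^{-d}\sum_y\E_x(r_y-1)^2\le C\ln W/W$. By (\ref{flat}), $\E_x|r_y-1|$ differs by $o(1)$ from $\E_y|r_y-1|$, which does not depend on $y$. The lemma follows.
\end{proof}

We treat shifts of the spectral parameter and of time together. Let $Y_1,\dots,Y_m$ be independent copies of $X$, independent of everything else. For $h=(\zeta,\eta)\in\C^{1+m}$ put
\[
\Delta_h=N^{-1/2}\Big(\sum_a\eta_aY_a-\zeta\Big).
\]
Let $\Delta'_h$ be $\Delta_h$ with the rows at the site $0$ set to zero.

\begin{lemma}\label{gauss}
For fixed $h$, under $\PP_0$ the variable $W|\varphi\Delta_h\psi|^2/\omega_0$ converges in law to $|h|^2\Gamma_1$. The same holds with $\Delta_h'$ in place of $\Delta_h$.
\end{lemma}

\begin{proof}
By isotropy, $\varphi_y\psi_y=\sqrt{\omega_yr_y}\,\chi_y$. The $\chi_y$ are independent of each other and of all $\omega_u,r_u$. Each is $\sqrt W$ times a coordinate of a uniform unit vector in $\C^W$. Therefore
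\[
\sqrt{W/\omega_0}\;\varphi\Delta_h\psi=-\zeta L^{-d/2}\sum_y\sqrt{r_y\omega_y/\omega_0}\;\chi_y+|\eta|\Big(L^{-d}\sum_y\omega_y/\omega_0\Big)^{1/2}g
\]
in law, with $g$ an independent standard Gaussian. By (\ref{flat}) and Lemma~\ref{local}, both $\omega_y/\omega_0$ and $r_y\omega_y/\omega_0$ tend to one in $L^1(\PP_0)$, uniformly in $y$. Since $|\sqrt a-1|^2\le|a-1|$, the right side differs by $o(1)$ in $L^2$ from $-\zeta L^{-d/2}\sum_y\chi_y+|\eta|g$. The $\chi_y$ have bounded fourth moments, so the central limit theorem applies. For $\Delta_h'$, omit the term $y=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{vectors}]
Put $\bar\PP=L^{-d}\sum_x\PP_x=(\pi/N)\,\omega\,\mathcal K$. The derivative of $\det(M-z)$ at $z=0$ is $-\varphi\psi$. By Kac--Rice, the Palm law is proportional to $|\varphi\psi|^2\mathcal K$, hence to $D^{-1}\bar\PP$. By (\ref{flat}),
\[
\bar\E\sum_x|\omega_x/\omega-L^{-d}|=L^{-d}\sum_x\int|d\PP_x-d\bar\PP|\to0 .
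\]
Likewise $\bar\PP-\PP_0\to0$ in total variation, and $L^d\omega_0/\omega\to1$ in probability. Lemma~\ref{gauss} with $h=(1,0)$ shows that under $\bar\PP$ the variable $1/D$ converges in law to $\Gamma_1$. By isotropy its mean is $L^{-d}\sum_y\E_yr_y\to1$, so it is uniformly integrable. Weighting by $1/D$ proves the first two assertions. For the third, $\|\psi\|^2=W\sum_x\sigma_x(\psi)$, so Cauchy--Schwarz gives
\[
O\ge ND\,\Big(L^{-d/2}\sum_x\sqrt{\omega_x/\omega}\Big)^2 .
\]
The bracket tends to one by the first assertion.
\end{proof}

We now pass from eigenvectors to eigenvalues. The first step is a sharp upper bound on the mean electrostatic potential $\Phi(M)=\E\ln|\det M|^2$.

\begin{lemma}\label{sumrule}
$\Phi(X+\Delta_h')-\Phi(X)\le|h|^2+o(1)$, uniformly for bounded $h$.
\end{lemma}

\begin{proof}
The function $q\mapsto\Phi(X+\Delta_h'+q(\Delta_h-\Delta_h'))$ is subharmonic. It is also radial, because the rows of $X$ at the site $0$ may be multiplied by a phase. So it suffices to treat $\Delta_h$. The matrix $X+\Delta_h$ has the law of $(1+|\eta|^2/N)^{1/2}(X-z)$ with $N|z|^2\le|\zeta|^2$. It remains to prove $\Phi(X-z)-\Phi(X)\le N|z|^2+o(1)$.

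We claim that for a standard $W\times W$ matrix $G$ and a deterministic $A$ with $\|A\|^2\le\alpha$,
\begin{equation}
\Phi(G+A)-\Phi(G)\le e^\alpha\|A\|_2^2/W .
\label{oneblock}
\end{equation}
We may take $A$ diagonal and switch on its entries one at a time. Switching on $A_{ii}$ increases $\Phi$ by the mean of $\int_0^{u}(1-e^{-t})\,dt/t\le u$. Here $u=|A_{ii}v_i|^2$, and $v$ is the unit null vector of the other rows. For $n\times n$ matrices with $G'$ standard and $\|A'\|^2\le\alpha$, expansion in minors gives
\[
\E|\det(G'+A')|^2=\int_0^\infty e^{-t}\det(t+A'^\dagger A')\,dt\le e^\alpha n!\,.
\]
(The equality is the solution of the heat equation of \cite{BGNTW} at $w=0$.) Use this in (\ref{KR}), with $n=W-1$ and the determinant taken on $v^\perp$. It shows that the density of the line through $v$, relative to the uniform law, is at most $e^\alpha$. Thus $\E|v_i|^2\le e^\alpha/W$, which proves (\ref{oneblock}).

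Now fix a site $x$ and condition on all rows outside it. Take a basis of their kernel that is orthonormal for $\sigma_x$, and let $F$ be its $W\times W$ block at $x$. Then $\|F\|^2\le KW$. Up to a factor determined by the outside rows, the full determinant is $\det(G-zF)$. By (\ref{oneblock}), the shift $-z$ at $x$ adds at most $e^{KW|z|^2}|z|^2\|F\|_2^2/W$ to the conditional value of $\Phi$. Adding instead independent Gaussians of variance $\lambda/W$ to the entries of the diagonal block adds exactly
\[
\ln\det(1+\lambda F^\dagger F/W)\ge\frac\lambda{1+K\lambda}\,\|F\|_2^2/W .
\]
Since $W|z|^2=O(L^{-d})$, the second increment dominates the first for a deterministic $\lambda=(1+o(1))|z|^2$. Replacing the shifts one site at a time, we get $\Phi(X-z)\le\Phi(X^\lambda)$, where $X^\lambda$ has profile $s+\lambda\delta_0$.

Given the other rows, the covariance of a row at $x$ enters $\Phi$ only through the term $\ln\sigma_x(\psi)$. Hence $\partial_\lambda\Phi(X^\lambda)=N\E_0r_0/(1+\lambda)$, with $\E_0r_0$ computed for the profile $(s+\lambda\delta_0)/(1+\lambda)$. For $\lambda\le1/K$ this profile satisfies (\ref{profile}) with $2K$. Lemma~\ref{local} gives $\Phi(X^\lambda)-\Phi(X)=(1+o(1))N\lambda$.
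\end{proof}

The next step reduces the lattice to the single site $0$, in the spirit of the sampling argument of \cite{TV}. Write $\sigma_0(\psi)=\psi^\dagger\Sigma\psi$. The rows of $X$ at the site $0$ form a matrix $G\Sigma^{1/2}$, with $G$ standard of size $W\times N$. Let $V(h)$ be the image under $\Sigma^{1/2}$ of the kernel of the remaining rows of $X+\Delta_h$. These rows lose rank only in codimension $W+1$. So along any fixed complex line of values of $h$, almost surely $\dim V(h)=W$ everywhere.

Let $B_0$ be an $N\times W$ isometry onto $V(0)$, chosen as a function of the remaining rows. Wherever $V(h)$ is a graph over $V(0)$, write it as the range of $B_0+T(h)$ with $B_0^\dagger T(h)=0$. The matrix $T(h)$ is holomorphic there. Its differential at zero, $\dot T_h$, is linear in $h$.

An eigenvalue localized far from the site $0$ would appear as a rapid rotation of $V(h)$. The next lemma excludes this. The idea is that the derivative at $h=0$ already accounts for the whole potential allowed by Lemma~\ref{sumrule}.

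\begin{lemma}\label{rigid}
Fix $h$. With probability tending to one, $T(qh)$ is defined for all $|q|\le1$. In probability,
\[
\|\dot T_h\|_2\to|h|,\qquad\|\dot T_h\|\to0,\qquad\sup_{|q|\le1}\|T(qh)-q\dot T_h\|_2\to0 .
\]
\end{lemma}

\begin{proof}
The rows outside the site $0$ have their original law under $\PP_0$, so we may study $\dot T_h$ under $\PP_0$. There $\psi$ is proportional to $\Sigma^{-1/2}B_0v$, where $v$ is the unit null vector of $GB_0$. Given the outside rows, $v$ is uniform. The conditioning in $\PP_0$ involves only $GB_0$, which also determines $\varphi_0$ up to a scalar. The restriction of $G$ to $V(0)^\perp$ remains standard and independent of $GB_0$.

Apply $\varphi$ to the vector $(M+q\Delta_h')\Sigma^{-1/2}(B_0+T(qh))v$, which vanishes outside the site $0$, and differentiate at $q=0$. With $\sigma_0(\psi)=1$, this gives $\varphi\Delta_h'\psi=\varphi_0G\dot T_hv$. So the variable in Lemma~\ref{gauss} has the law of $W\|\dot T_hv\|^2\Gamma_1$, with $\Gamma_1$ independent.

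The characteristic function of a centred Gaussian with random variance is the Laplace transform of that variance. Lemma~\ref{gauss} therefore implies $W\|\dot T_hv\|^2\to|h|^2$ in probability. We may replace $\sqrt Wv$ by a standard Gaussian vector. Taking the Laplace transform conditionally on $\Theta=\dot T_h^\dagger\dot T_h$, we get
\begin{equation}
\ln\det(1+t\Theta)\to t|h|^2\quad\text{in probability, for every }t>0 .
\label{curv}
\end{equation}
In particular $\ln\det[(1+\Theta)^2(1+2\Theta)^{-1}]\to0$, which forces $\|\Theta\|\to0$. Then (\ref{curv}) gives $\Tr\Theta\to|h|^2$. This proves the first two limits.

We return to the original law. By the Smith normal form, $V(qh)$ has a polynomial basis $B(q)$ of full rank for all $q$. For any holomorphic basis, $\det(X+q\Delta_h')$ equals $\det(GB(q))$ times a holomorphic function without zeros that does not depend on $G$. Average the logarithm of the squared modulus over $G$ and over a circle. Lemma~\ref{sumrule} then gives
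\begin{equation}
\E\,\mathcal N\le4|h|^2+o(1),\qquad
\mathcal N=\int_0^{2\pi}\ln\frac{\det B^\dagger B(2e^{i\vartheta})}{\det B^\dagger B(0)}\,\frac{d\vartheta}{2\pi}.
\label{nevanlinna}
\end{equation}
The value of $\mathcal N$ is the same for all holomorphic bases on $|q|\le2$.

The matrix Fej\'er--Riesz theorem \cite{DR} states that a positive definite trigonometric matrix polynomial on a circle equals $R^\dagger R$, for a matrix polynomial $R$ invertible on the closed disk. Apply it to $B^\dagger B$ on $|q|=2$, and replace $B$ by $BR^{-1}$ times a suitable constant matrix. We obtain a basis $B(q)=\sum_nB_nq^n$ that starts with our isometry $B_0$ and has $B^\dagger B$ constant on the circle. This constant equals its own mean $\sum_n4^nB_n^\dagger B_n$. Since $\dot T_h=(1-B_0B_0^\dagger)B_1$,
\[
\mathcal N=\ln\det(1+4\Theta+E),\qquad E=4B_1^\dagger B_0B_0^\dagger B_1+\sum_{n\ge2}4^nB_n^\dagger B_n\ge0 .
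\]
Consequently
\[
\mathcal N-\ln\det(1+4\Theta)\ge\ln\Big(1+\frac{\Tr E}{1+4\|\Theta\|}\Big)\ge0 .
\]
By (\ref{curv}), (\ref{nevanlinna}) and Fatou's lemma, the mean of the left side tends to zero. So $\Tr E\to0$ in probability. By Cauchy--Schwarz, $B(q)-B_0-q\dot T_h$ tends to zero in Hilbert--Schmidt norm, uniformly for $|q|\le1$. In particular $B_0^\dagger B(q)$ is invertible there. Since $B_0+T(qh)=B(q)(B_0^\dagger B(q))^{-1}$, the third limit follows.
\end{proof}

The last ingredient is a limit theorem for a single block. Descriptions of the Ginibre process by random determinants appear in \cite{KV}, and a closely related hard-edge determinant field is studied in \cite{VIANNA}. Let $\mathcal G_{ij}(h)$ be independent complex Gaussian linear forms in $h$, with $\E|\mathcal G_{ij}(h)|^2=|h|^2$. Define $\mathcal F(h)$ by (\ref{limit}) with $\mathcal G(h)$ in place of $\mathcal B_t-\zeta\mathcal G$.

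\begin{lemma}\label{block}
Let $\mathcal D$ be a finite union of open disks lying in complex lines of $\C^{1+m}$. Let $G_0$ be a standard $n\times n$ matrix, independent of a random $n\times n$ matrix $Y(h)$ that is holomorphic on each disk. Suppose that, as $n\to\infty$, the supremum of $\|Y(h)\|_2^2/n$ over each compact subset of a disk is tight. Suppose also that for all $h,h'\in\mathcal D$, in probability,
\[
\frac1n\Tr Y(h')^\dagger Y(h)\to h'^\dagger h,\qquad\frac1n\|Y(h)\|^2\to0 .
\]
Then $\det(1+G_0^{-1}Y(h))$ converges in law to $\mathcal F(h)$, jointly on the disks and locally uniformly on each.
\end{lemma}

\begin{proof}
Let $b_1\le\dots\le b_n$ now denote the singular values of $\sqrt nG_0$. The singular value decomposition gives
\[
\det(1+G_0^{-1}Y(h))=\sum_{I\subset\{1,\dots,n\}}\frac{\det Z(h)_{II}}{\prod_{i\in I}b_i},\qquad Z(h)=\sqrt n\,UY(h)U',
\]
where $U,U'$ are Haar unitaries and $U,U',b,Y$ are independent.

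Let $u_j$ be the columns of $U'$. Given $Y$, the product $u_j^\dagger Y(h')^\dagger Y(h)u_k$ has mean $\delta_{jk}\Tr Y(h')^\dagger Y(h)/n$. Its variance is at most $C\|Y(h')^\dagger Y(h)\|_2^2/n^2\to0$. A fixed number of rows of $\sqrt nU$, restricted to a subspace of fixed dimension, become independent standard Gaussians. So each fixed corner of $Z$ converges in law to that of $\mathcal G$, at any finite set of points $h$. Tightness and holomorphy make the convergence locally uniform. Thus the sum over $I\subset\{1,\dots,p\}$ converges to the $p$th approximant of $\mathcal F$.

It remains to bound the other terms, on the event that $\|Y(h)\|_2^2\le Cn$ on a given compact set. Given $b$ and $Y$, different terms are orthogonal, because the rows of $U$ have independent uniform phases. Let $e_k$ be the $k$th elementary symmetric function of the eigenvalues. For $|I|=k$,
\[
\E_{U,U'}|\det Z_{II}|^2=n^k\,e_k(Y^\dagger Y)\binom nk^{-2}\le C^kk!\,.
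\]
Put $\varepsilon_p=\sum_{i>p}b_i^{-2}$. For any $p'$, the remainder has conditional mean square at most
\[
\varepsilon_p\int_0^\infty Cte^{-t}\prod_i\Big(1+\frac{Ct}{b_i^2}\Big)dt
\le\varepsilon_p\int_0^\infty Ct\,e^{-t+Ct\varepsilon_{p'}}\Big(1+\frac{Ct}{b_1^2}\Big)^{p'}dt .
\]
Delete $p$ rows of $G_0$ to obtain $G'$. By interlacing and the mean of the inverse Wishart matrix, $n\E\varepsilon_p\le\E\Tr(G'G'^\dagger)^{-1}=(n-p)/p$. So $\E\varepsilon_p\le1/p$, and $1/b_1$ is tight. Choose $p'$ so that $C\varepsilon_{p'}\le1/2$ with high probability, and then let $p\to\infty$. The remainder tends to zero in probability, uniformly in large $n$. By holomorphy it does so locally uniformly in $h$. The same estimate, with $\E|\det\mathcal G(h)_{II}|^2=k!|h|^{2k}$, shows that the limit (\ref{limit}) exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $t_0=0$. Let $\eta^{(a)}$ have coordinates $\sqrt{t_c-t_{c-1}}$ for $c\le a$, and zero otherwise. Jointly in $a$, the spectrum of $\sqrt NX_{1+t_a/N}$ has the law of the zero set of $\zeta\mapsto\det(X+\Delta_{(\zeta,\eta^{(a)})})$. Likewise, the functions $\mathcal F(h)$ at $h=(\zeta,\eta^{(a)})$ have the joint law of the $\mathcal F(\zeta,t_a)$. Fix $\rho>0$ and let $\mathcal D$ consist of the disks $\{(\zeta,\eta^{(a)}):|\zeta|<\rho\}$.

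For graphs of operator norm at most $1/2$, the distance between orthogonal projections is comparable to the norm of the graph matrix, in both the operator and the Hilbert--Schmidt norms. By Lemma~\ref{rigid}, the projections onto $V(0)$ and $V(0,\eta^{(a)})$ differ by $o(1)$ in the first norm and $O(1)$ in the second, with probability tending to one. Next, $X+\Delta_{(0,\eta^{(a)})}$ has the law of $(1+t_a/N)^{1/2}X$. Applied to this matrix, Lemma~\ref{rigid} gives the same bounds between $V(0,\eta^{(a)})$ and $V(\zeta,\eta^{(a)})$, uniformly for $|\zeta|\le\rho$.

Hence, with probability tending to one, $T$ is holomorphic on $\mathcal D$ with $\sup\|T\|=o(1)$ and $\sup\|T\|_2\le C$. For fixed $h,h'$, Lemma~\ref{rigid} and polarization give $\Tr T(h')^\dagger T(h)\to h'^\dagger h$.

On $\mathcal D$, the function $\det(X+\Delta_h)$ has the same zeros, with multiplicities, as $\det(G_0+Y(h))$, where
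\[
G_0=GB_0,\qquad Y(h)=GT(h)+\Delta_h^0\,\Sigma^{-1/2}(B_0+T(h)),
\]
and $\Delta_h^0$ consists of the rows of $\Delta_h$ at the site $0$. Because $B_0^\dagger T=0$, the matrix $G_0$ is standard and independent of $Y$.

The second term of $Y$ has conditional mean square Hilbert--Schmidt norm at most $CW^2/N=o(W)$, so it is negligible. The first term has $W$ independent Gaussian rows, and $\E_G\|GT\|_2^2=W\|T\|_2^2$. With holomorphy, this gives the tightness required in Lemma~\ref{block}. The law of large numbers gives the trace condition. The norm condition follows from
\[
\E_G\|GT\|^4\le W^2\Tr(T^\dagger T)^2+W(\Tr T^\dagger T)^2=o(W^2).
\]
So Lemma~\ref{block} applies with $n=W$.

For the Ginibre ensemble, Lemma~\ref{block} applies directly, with $n=N$ and $Y(h)=n^{-1/2}\sum_a\eta_aG_a-\zeta$ for standard $G_a$. In this case $G_0$ and $(1+|\eta|^2/n)^{-1/2}(G_0+Y(0,\eta))$ form an exchangeable pair. The reciprocal of $\det(1+G_0^{-1}Y(0,\eta))$ is therefore tight as well, so $\mathcal F(0,t_a)\ne0$ almost surely. Hurwitz's theorem gives convergence of the zero sets in both models, and $\rho$ is arbitrary. At $t=0$ the common limit is the local limit of the Ginibre ensemble, which has the stated kernel \cite{GG}.
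\end{proof}

We close with three remarks. First, the dimension enters only through Lemma~\ref{paths}. For $d\ge3$, the bound (\ref{flat}) holds at a fixed large $W$ in every volume. The identity (\ref{entropy}) expresses it as a bound on a resistance: the local correlators at two sites agree when the resistance between them is small.

Second, the proof also applies to disks in the direction $\eta$, and so to the pencil $X-zY_1$. The law of the pair $(X,Y_1)$ is invariant under $SU(2)$, which moves any point $z$ to the origin. Under (\ref{profile}) and (\ref{regime}), the eigenvalues of $Y_1^{-1}X$ near \emph{any} fixed $z$, magnified by $\sqrt N/(1+|z|^2)$, therefore converge to the Ginibre process.

Finally, several natural statements are not proved here. For $X$ itself we treat only the centre of the spectrum, since isotropy fails for $X-z$. At fixed $W$ we obtain the Ginibre law up to an error that vanishes with $1/W$, while one expects it to be exact as $L\to\infty$ for $d\ge3$ and large $W$. We control the product of left and right intensities but not each factor, which is why Theorem~\ref{vectors} bounds the Petermann factor only from below. A matching upper bound would extend the Ginibre law of the Petermann factor to the lattice.

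\end{document}
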